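\documentclass[preprint,authoryear,12pt]{elsarticle}
\usepackage{amsthm,amsmath,amssymb,booktabs,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\begin{frontmatter}

\title{Exact Inference for the Average Effect in Batched Adaptive Experiments with a Known Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When treatment effects vary across batches, batched OLS targets a randomly weighted effect. This note asks whether the plain average effect admits a confidence interval with exactly nominal coverage for every path of effects. We work in the Gaussian limit experiment with known outcome variances and a known algorithm. First, under two versions of Thompson sampling, no nonrandomized interval is exact if it compares the last batch estimate with differentiable functions of the earlier estimates and the treatment shares. The versions are batch fixed effects with Neyman shares inside the clipping range, and pooled means with equal variances and a balanced first batch. Second, every infinitely differentiable algorithm obeys a Stein identity of finite order. The identity yields an exact randomized interval of finite length without clipping. Third, every clipped algorithm admits an exact randomized interval whose expected length is at most, up to any chosen tolerance, the largest Wald length over nearby data sets. The third result extends to non-Gaussian outcomes and estimated variances, for a fixed number of large batches and replayable rules based on batch means and counts.
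\end{abstract}

\end{frontmatter}

\section{Introduction}

Adaptive experiments often run for weeks or months, and the treatment effect need not stay constant over that time. \citet{Zhang2020} restore normality in batched experiments by standardizing each batch before aggregating. \citet{Kemper2025} extend this batched OLS (BOLS) statistic to heteroskedastic outcomes, and \citet{Hadad2021} use related stabilizing weights. All these weights depend on the data. If effects vary, the BOLS interval therefore covers a weighted effect that changes from one run of the experiment to the next. \citet[Remark~4]{Kemper2025} point out that such a target is hard to interpret.

The natural fixed target is the plain average of the batch effects. Its estimator has a random variance that is correlated with the estimation error. Martingale central limit theory applies when this variance concentrates; see \citet{Bibaut2025}, and \citet{Li2026} for a design-based treatment. Concentration fails when the arms are hard to tell apart. Simultaneous bands \citep{Zhang2020} and confidence sequences \citep{Liang2023} remain valid but are conservative. \citet{Chen2023} obtain exact intervals for constant arm means by conditioning on the assignment probabilities. With varying effects, this conditioning can remove all information about the average (Remark~\ref{rem:cond}). Simulating the algorithm does not settle the matter either, because the null hypothesis leaves the path of effects free. To our knowledge, it was not known whether an exact interval for the average can avoid the worst-case variance under Thompson sampling, or whether a finite one exists at all without clipping.

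We answer both questions in the Gaussian limit experiment of \citet{Hirano2025}. Theorem~\ref{thm:no} shows that, under the Thompson rules specified below, no differentiable bias correction or critical value computed from the interim estimates and shares makes the Wald interval exact. Theorem~\ref{thm:stein} shows that a randomized interval can be exact for every smooth algorithm, even when assignment probabilities come arbitrarily close to zero. Its main tool is an integration-by-parts formula for adaptive experiments that contains no nuisance parameter. Theorem~\ref{thm:clip} shows that under clipping no smoothness is needed, and that exactness costs arbitrarily little length where the design is locally constant.

The problem resembles the Behrens--Fisher problem, and we borrow from its theory. Analytic continuation as a way to exclude regular similar tests is due to \citet{Linnik1968}. \citet{Wijsman1958} builds similar tests from differential operators in exponential families. Our identity extends that of \citet{Stein1981} to variances that depend on earlier observations. Theorem~\ref{thm:clip} combines Gaussian data splitting \citep{Rasines2023,Leiner2025}, maximization over a confidence set \citep{Berger1994}, and deconvolution kernels \citep{Stefanski1990}. The kernels remove the coverage error that the confidence set would otherwise cause.

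\section{Average Effects in Adaptive Experiments}

\subsection{Target}

Let $\Delta_t=\mu_{1,t}-\mu_{0,t}$ be the effect in batch $t=1,\ldots,T$, with $T\ge2$. All arm means $\mu_{a,t}$ are unrestricted. The target is
\begin{equation}
\theta=\frac1T\sum_{t=1}^T\Delta_t .
\end{equation}
Fix $\alpha\in(0,1)$. An interval $[B_-,B_+]$ is \emph{exact} if it covers $\theta$ with probability $1-\alpha$ at every value of the means. It is \emph{equal-tailed} if, in addition, each endpoint errs with probability $\alpha/2$. A \emph{randomized} interval may use an independent uniform draw. We write $\Phi$ and $\phi$ for the standard normal distribution function and density, and $z=\Phi^{-1}(1-\alpha/2)$.

\subsection{Setting and outcomes}

Batches have size $n$, and means are measured in units of $n^{-1/2}$. Let $\pi_t\in(0,1)$ be the treatment share in batch $t$. In the limit experiment, the two sample means of batch $t$ are independent given the past, with
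\begin{equation}
X_{1,t}\sim\cN\Big(\mu_{1,t},\frac{\sigma_{1,t}^2}{\pi_t}\Big),\qquad
X_{0,t}\sim\cN\Big(\mu_{0,t},\frac{\sigma_{0,t}^2}{1-\pi_t}\Big).
\end{equation}
The variances $\sigma_{a,t}^2>0$ are known until Section~\ref{sec:feasible}. The batch estimate $\hat\Delta_t=X_{1,t}-X_{0,t}$ has conditional variance
\begin{equation}\label{eq:vt}
v_t=\frac{\sigma_{1,t}^2}{\pi_t}+\frac{\sigma_{0,t}^2}{1-\pi_t}.
\end{equation}
This variance is smallest at the Neyman share $\pi_t^*=\sigma_{1,t}/(\sigma_{1,t}+\sigma_{0,t})$.

\subsection{Treatment assignment}

The share $\pi_1$ is fixed, and each later share is a known Borel function of the earlier batch means. Thompson sampling with clipping level $\kappa\in[0,1/2)$ sets
\begin{equation}\label{eq:ts}
\pi_{t+1}=\min\{\max\{\Phi(\zeta_t),\kappa\},1-\kappa\},
\end{equation}
where $\zeta_t$ is the running $z$-statistic. With flat priors on a common effect and on a separate baseline for each batch, this statistic is
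\begin{equation}\label{eq:fe}
\zeta_t=\frac{\sum_{s\le t}\hat\Delta_s/v_s}{(\sum_{s\le t}1/v_s)^{1/2}} .
\end{equation}
We call this \emph{fixed-effects} Thompson sampling. \emph{Pooled} Thompson sampling instead uses the difference of the pooled arm means. With $P_t=\sum_{s\le t}\pi_s$ and a common variance $\sigma^2$,
\begin{equation}\label{eq:pooled}
\zeta_t=\frac{\sum_{s\le t}\pi_sX_{1,s}/P_t-\sum_{s\le t}(1-\pi_s)X_{0,s}/(t-P_t)}{\sigma\{1/P_t+1/(t-P_t)\}^{1/2}} .
\end{equation}

\subsection{Estimator and benchmarks}

Our positive results use only the following structure. We observe $X=(X_1,\ldots,X_d)$ with
\begin{equation}\label{eq:model}
X_j\mid X_1,\ldots,X_{j-1}\sim\cN\big(\mu_j,\,v_j(X_1,\ldots,X_{j-1})\big),\qquad \mu\in\R^d .
\end{equation}
The $v_j$ are known positive Borel functions, and $v_1$ is constant. The target is $\theta=c'\mu$ for a fixed vector $c$ with nonzero entries. The estimator and its realized variance are
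\begin{equation}
\hat\theta=c'X,\qquad V(X)=\sum_{j=1}^dc_j^2v_j .
\end{equation}
Two arms give $d=2T$. If the algorithm uses only the batch estimates, as in~\eqref{eq:fe}, we take $d=T$ and $X_t=\hat\Delta_t$.

There are three simple benchmarks. The \emph{Wald} interval $\hat\theta\pm z\sqrt V$ has no general coverage guarantee. The \emph{projection} interval $\hat\theta\pm(\chi^2_{T,1-\alpha}V)^{1/2}$ is conservative, because the $T$ standardized errors of the batch estimates are independent standard normals. The \emph{padded} interval adds independent $\cN(0,V_{\max}-V)$ noise to $\hat\theta$, where $V_{\max}=\sup_xV(x)$. This is a familiar device from martingale limit theory, and it gives an estimator that is exactly $\cN(\theta,V_{\max})$. The padded interval always pays for the worst possible design and is unavailable when $V_{\max}=\infty$.

\section{Inference}

\subsection{Regular intervals cannot be exact}

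\begin{assumption}[Thompson Sampling]\label{ass:ts}
Shares follow~\eqref{eq:ts}, and one of the following holds.
(a) The statistic is~\eqref{eq:fe}, and $\pi_t^*\in(\kappa,1-\kappa)$ for all $t\ge2$.
(b) The statistic is~\eqref{eq:pooled}, all $\sigma_{a,t}$ are equal, and $\pi_1=1/2$.
\end{assumption}

Let $H=(\hat\Delta_1,\ldots,\hat\Delta_{T-1},\pi_2,\ldots,\pi_T)$ be the interim record. Under Assumption~\ref{ass:ts}, exactly one attainable record $H^*$ has $\pi_t=\pi_t^*$ for all $t\ge2$. We call a nonrandomized interval \emph{regular at} $\theta_0$ if it contains $\theta_0$ exactly when
\begin{equation}\label{eq:regular}
b_1(H)\le\hat\Delta_T\le b_2(H).
\end{equation}
Here $b_1\le b_2$ are Borel functions with values in $[-\infty,\infty]$ that are finite, distinct and differentiable at the single point $H^*$. For example, $[\hat\theta+r_-(H),\hat\theta+r_+(H)]$ is regular whenever $r_-<r_+$ are differentiable at $H^*$. This covers the Wald interval with any differentiable bias correction and critical value based on $H$.

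\begin{theorem}[No Regular Exact Interval]\label{thm:no}
Under Assumption~\ref{ass:ts}, the coverage probability of an interval that is regular at $\theta_0$ is not constant on $\{\mu:\theta=\theta_0\}$. In particular, the interval is not exact at any level.

In case (a), coverage is a nonconstant analytic function along every line of effects $\Delta^\circ+\eta e$ in this set with $e_t\ne0$ for all $t\ge2$. The proof is in~\ref{app:no}.
\end{theorem}

In case (a), one unknown shift between early and late batches is thus enough to destroy exactness.

\medskip\noindent\textbf{Intuition of the proof.} Coverage is an entire function of $\eta$. Its growth along the imaginary axis is governed by the most informative design, which occurs at $H^*$. The jump of a nonrandomized decision at that record creates a term that no other design can cancel.

\subsection{Exact intervals without clipping}

\begin{assumption}[Smoothness]\label{ass:smooth}
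The functions $v_j$ in~\eqref{eq:model} are infinitely differentiable.
\end{assumption}

The variances may be unbounded. Both versions of unclipped Thompson sampling satisfy the assumption. Write $\partial_j=\partial/\partial x_j$ and define, backwards from $D_d=\partial_d$,
\begin{equation}\label{eq:D}
D_j=\partial_j+\frac12\sum_{l>j}(\partial_jv_l)\,D_l^2,\qquad
\cA=\sum_{j=1}^dc_jv_jD_j .
\end{equation}
The operator $\cA$ has order at most $N=2^{d-1}$ and does not involve $\mu$. For $d=2$,
\[
\cA f=c_1v_1\,\partial_1f+c_2v_2\,\partial_2f+\tfrac12c_1v_1\,v_2'(x_1)\,\partial_2^2f .
\]

To measure how fast the design reacts to the data, let $\nabla_j=\sqrt{v_j}\,\partial_j$. For a sequence $J=(j_1,\ldots,j_k)$, let $\nabla_J=\nabla_{j_1}\cdots\nabla_{j_k}$ and $|J|=k$. A smooth function $\Lambda\ge1$ is a \emph{gauge} if there are constants $C$ and $m$ with
\begin{equation}\label{eq:gauge}
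|\nabla_J\log v_l|+|\nabla_J\log\Lambda|\le C\Lambda^m\qquad\text{for all } l \text{ and } 1\le|J|\le N .
\end{equation}

\begin{theorem}[Stein Identity and Exact Intervals]\label{thm:stein}
Suppose model~\eqref{eq:model} and Assumption~\ref{ass:smooth} hold.
\begin{itemize}
\item[(i)] For every $\mu$ and every smooth $f$ with compact support,
\begin{equation}\label{eq:stein}
E_\mu\big[(\hat\theta-\theta)f(X)\big]=E_\mu\big[\cA f(X)\big].
\end{equation}
\item[(ii)] A gauge exists. For every gauge $\Lambda$, there are constants $C$ and $p$ and an exact, equal-tailed randomized interval with
\begin{equation}\label{eq:len1}
E\big[\,|B_\pm-\hat\theta|\mid X\big]\le C\,\Lambda(X)^p\sqrt{V(X)} .
\end{equation}
\item[(iii)] Under unclipped fixed-effects Thompson sampling, the right side of~\eqref{eq:len1} can be replaced by $C\sqrt V\,\{\log(3+V)\}^p$.
\end{itemize}
The constants depend on $\alpha$, $c$, the functions $v_j$ and the gauge, but not on $\mu$. The proof is in~\ref{app:stein}.
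\end{theorem}

\noindent\textbf{Intuition of the proof.} Moving an early observation changes the later variances. By the heat equation, a change in a variance acts like a second derivative in the corresponding mean. The last observation affects no variance, so the recursion ends. By~\eqref{eq:stein}, any function $\beta+(\hat\theta-b)f-\cA f$ has mean $\beta$ whenever $\theta=b$. We choose $f$ so that this function decreases from one to zero in $b$. It is then the survival function of an exact confidence bound.

\subsection{Exact intervals of nearly Wald length}

\begin{assumption}[Clipping]\label{ass:clip}
There are constants with $0<v_-\le v_j\le v_+<\infty$ for all $j$.
\end{assumption}

No continuity is required, so $\varepsilon$-Greedy is included. Define the largest variance that the algorithm produces on nearby data,
\begin{equation}
V_\rho(x)=\sup\{V(x'):\|x'-x\|_\infty<\rho\}.
\end{equation}

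\begin{theorem}[Exact Intervals at the Local Variance]\label{thm:clip}
Suppose model~\eqref{eq:model} and Assumption~\ref{ass:clip} hold, and let $\epsilon>0$. There is a constant $C$, depending only on $(\epsilon,\alpha,v_-,v_+)$, and an exact, equal-tailed randomized interval such that, with $\rho=C\sqrt{\log 2d}$,
\begin{align}
E[B_+-B_-\mid X]&\le2z\sqrt{V_\rho}+\epsilon\sqrt V,\label{eq:len2}\\
E\big[\,|B_\pm-(\hat\theta\pm z\sqrt V)|\mid X\big]&\le(1+z)\sqrt{V_\rho-V}+\epsilon\sqrt V .\label{eq:close}
\end{align}
The proof is in~\ref{app:clip}.
\end{theorem}

\noindent\textbf{Intuition of the proof.} We split off a very noisy copy of the data whose law does not depend on the algorithm. From this copy we forecast an upper bound on the variance, and we pad only up to the forecast. If the forecast is too low, exactness calls for noise of negative variance. A band-limited kernel turns that requirement into a signed density. Knowledge of the algorithm makes a low forecast unlikely for \emph{every} data set. A small positive component then absorbs the negative part.

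\subsection{Properties of the intervals}

\begin{remark}[Efficiency]\label{rem:eff}
Fix $T$, and consider $\varepsilon$-Greedy or Thompson sampling with $\kappa>0$. Suppose $\min_t\mu_{1,t}-\max_t\mu_{0,t}\to\infty$, or the same with the arms reversed. With probability tending to one, the variances then equal a fixed vector $v^\circ$ on the whole $\rho$-neighborhood of $X$. Hence $V_\rho=V$, and~\eqref{eq:close} puts each endpoint within $\epsilon$ standard errors of the Wald endpoint in conditional mean.

In this regime, the laws at $\mu$ and at bounded shifts of $\mu$ approach Gaussian laws with variances $v^\circ$ in total variation. By the Neyman--Pearson lemma, any lower bound $B$ with error probability at most $\alpha/2$ satisfies $P(B>\theta-u\sqrt V)\le\Phi(u-z)+o(1)$ for $u>0$. The Wald bound attains this limit.
\end{remark}

\begin{remark}[Conditioning on the Design]\label{rem:cond}
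Under unclipped fixed-effects Thompson sampling, the shares reveal $\hat\Delta_1,\ldots,\hat\Delta_{T-1}$. The conditional law of the batch estimates then depends on $\Delta_T$ alone. A conditionally valid interval based on these estimates must therefore cover every real number with probability at least $1-\alpha$. Theorem~\ref{thm:stein} shows that unconditional exactness does not have this consequence.
\end{remark}

\begin{remark}[Limitations]
Theorem~\ref{thm:no} excludes exactness only, and regular conservative intervals exist. The constants in Theorem~\ref{thm:stein} are not optimized and may grow very fast with $T$. That interval can therefore be longer than the projection interval. The radius $\rho$ in Theorem~\ref{thm:clip} may also be large, and we claim no gain over padding near a zero margin.
\end{remark}

\subsection{Feasible implementation}\label{sec:feasible}

\begin{assumption}[Finite Batches]\label{ass:finite}
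There are $T$ batches of $n$ units, with $T$ fixed.
(i) Unit $i$ of batch $t$ is treated if $U_{i,t}\le\pi_t$, where the seeds $U_{i,t}$ are recorded independent uniform draws.
(ii) The share $\pi_t\in[\kappa,1-\kappa]$, $\kappa>0$, is a known Borel function of the earlier batch means and counts, defined for all real values of the means.
(iii) Given the earlier batches and all seeds, the outcome errors in batch $t$ are independent across units. They have mean zero, variance $\sigma_{a,t}^2$ in arm $a$, and a uniformly bounded absolute moment of some order above two.
(iv) The $\sigma_{a,t}^2$ lie in a known interval $[\underline\sigma^2,\bar\sigma^2]\subset(0,\infty)$ and have consistent estimators $\hat\sigma_{a,t}^2$.
\end{assumption}

Let $X$ collect the batch means multiplied by $\sqrt n$. For any $x$, replay the algorithm on $x$ with the recorded seeds to obtain counts $N_{a,t}(x)$. Apply the construction of Theorem~\ref{thm:clip} with
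\begin{equation}
\hat v_{a,t}(x)=\frac{n\hat\sigma_{a,t}^2}{N_{a,t}(x)},\qquad v_-=\frac{\underline\sigma^2}2,\qquad v_+=\frac{4\bar\sigma^2}{\kappa}.
\end{equation}
If these bounds fail, report the Wald interval.

\begin{corollary}[Asymptotically Exact Coverage]\label{cor:feasible}
Under Assumption~\ref{ass:finite}, each endpoint errs with probability tending to $\alpha/2$ as $n\to\infty$, along every sequence of arm means and assignment rules. With probability tending to one, \eqref{eq:len2} and~\eqref{eq:close} hold given the data, with the estimated variances. The proof is in~\ref{app:clip}.
\end{corollary}

\section{Numerical Illustration}

We use the heteroskedastic $\varepsilon$-Greedy setting of \citet{Kemper2025}, with $T=25$, $\sigma_1=4$ and $\sigma_0=1$. We take $\pi_1=1/2$ and later shares of $0.1$ or $0.9$. By~\eqref{eq:vt}, the batch variance is $34$ at share $0.5$, $27.8$ at share $0.9$, and $161.1$ at share $0.1$. Table~\ref{tab:length} compares lengths when the treatment wins by a wide margin. The entries are computed from the formulas above and involve no simulation.

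\begin{table}[htbp]
\caption{Length of 95\% intervals as the margin in favor of treatment grows\label{tab:length}}
\centering
\begin{tabular}{lcc}
\toprule
Interval & Coverage over all effect paths & Length relative to Wald\\
\midrule
Wald & no guarantee & $1$\\
Projection & conservative & $3.13$\\
Padded & exact & $2.36$\\
Theorem~\ref{thm:clip} & exact & at most $1+\epsilon$ in expectation\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

Under the Thompson rules considered here, no regular interval is exact for the fixed average effect. Randomization and knowledge of the algorithm remove the obstacle. In the Gaussian limit experiment, exact intervals of finite length exist for every smooth algorithm and for every clipped algorithm. Under clipping, they can be made nearly as short as the Wald interval wherever the design is locally constant.

\newpage
\appendix

\section{Proof of Theorem~\ref{thm:no}}\label{app:no}

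\subsection*{A.1 Setup}

Fix effects $\Delta^\circ$ with average $\theta_0$. Fix $e$ with $\sum_te_t=0$ and $e_t\ne0$ for $t\ge2$. After a change of sign, $e_T>0$. Let the effects be $\Delta^\circ+\eta e$.

In case (a), coverage depends only on the effects, and we denote it by $R(\eta)$.

In case (b), normalize $\sigma=1$. Write $\mu_{1,t}=\nu_t+\Delta_t/2$ and $\mu_{0,t}=\nu_t-\Delta_t/2$. Let $R(\eta)$ be the coverage averaged over independent $\nu_t\sim\cN(0,1)$. Under this mixture, put $M_t=\pi_tX_{1,t}+(1-\pi_t)X_{0,t}$. Given the past, $M_t$ is independent of $\hat\Delta_t$ and has law $\cN((\pi_t-\frac12)\Delta_t,2)$.

In both cases it suffices to show that $R$ is analytic and not constant.

Let $\zeta=(\zeta_t)_{t<T}$ and $M=(M_t)_{t<T}$. In case (a), $M$ is omitted throughout. Given the past and $M_t$, the statistic $\zeta_t$ is affine in $\hat\Delta_t$, with a positive slope that depends only on the shares. Thus $(\zeta,M)$ are coordinates for the first $T-1$ batches. Their likelihood ratio against $\eta=0$ is $\exp(\eta S-\eta^2I_0/2)$, where in case (a)
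\[
S=\sum_{t<T}\frac{e_t(\hat\Delta_t-\Delta_t^\circ)}{v_t},\qquad I_0=\sum_{t<T}\frac{e_t^2}{v_t}.
\]
In case (b), add $\frac12\sum_{t<T}e_t(\pi_t-\frac12)\{M_t-(\pi_t-\frac12)\Delta_t^\circ\}$ to $S$ and $\frac12\sum_{t<T}e_t^2(\pi_t-\frac12)^2$ to $I_0$.

Put $I=I_0+e_T^2/v_T$ and $\zeta_t^*=\Phi^{-1}(\pi_{t+1}^*)$. A star denotes evaluation at $\zeta^*$. We use three facts.
\begin{itemize}
\item[(F1)] $I$ depends only on $\zeta$. Outside any neighborhood of $\zeta^*$ its supremum is less than $I^*$. Moreover, $I^*-I=(\zeta-\zeta^*)'Q(\zeta-\zeta^*)+o(|\zeta-\zeta^*|^2)$ with $Q$ positive definite.

Indeed, the first term of $I$ is constant. For $t\ge2$, the $t$th term is $e_t^2/v_t$ or, in case (b) with $t<T$, $e_t^2\{\frac14-\frac12(\pi_t-\frac12)^2\}$. Each is unimodal in $\pi_t$ with a nondegenerate maximum at $\pi_t^*$. The share $\pi_t$ is monotone in $\zeta_{t-1}$, and it is smooth with positive slope at $\zeta_{t-1}^*$.

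\item[(F2)] For each $M$, the record $H$ and the score $S$ are smooth in $\zeta$ near $\zeta^*$. Their values at $\zeta^*$ do not depend on $M$.

In case (b), all shares equal $1/2$ at $\zeta^*=0$. Then $\zeta_t$ is proportional to $\sum_{s\le t}\hat\Delta_s$, so $\hat\Delta_t=0$ for $t<T$. The extra term in $S$ also vanishes.

\item[(F3)] The density $p(\zeta,M)$ under $\eta=0$ is positive and continuous. For $\zeta$ near $\zeta^*$, it is bounded by an integrable function of $M$.

This holds because the Jacobian and the conditional densities of the $\hat\Delta_t$ are bounded there, and the $M_t$ have bounded conditional means.
\end{itemize}

\subsection*{A.2 Analytic continuation}

Let $a_k=(\Delta_T^\circ-b_k(H))/\sqrt{v_T}$. Integrating out the last batch in~\eqref{eq:regular} gives $R=R_1-R_2$, with
\begin{equation}\label{eq:Rk}
R_k(\eta)=E_0\Big[\exp(\eta S-\eta^2I_0/2)\,\Phi\big(a_k+\eta e_T/\sqrt{v_T}\big)\Big].
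\end{equation}
If $a_k=\pm\infty$, the last factor is the constant $1$ or $0$. Since $I_0$ is bounded and the likelihood ratio has mean one, $S$ has all exponential moments. Also, $1/v_T$ is bounded, and $\Phi$ is entire and bounded on horizontal strips. Hence $R$ is entire.

For real $a$ and $w>0$, integrate $\phi$ along the segment from $a$ to $a+iw$. Substituting $w-u/w$ for the imaginary part gives
\begin{align}
\Phi(a+iw)&=\Phi(a)+\frac{i\phi(a)}{w}\exp\Big(\frac{w^2}2-iaw\Big)\,\Gamma(a,w),\label{eq:Phi}\\
\Gamma(a,w)&=\int_0^{w^2}\exp\Big(\frac{iau}w-u+\frac{u^2}{2w^2}\Big)\,du .\notag
\end{align}
The integrand has modulus at most $\exp(-u/2)$. Therefore $|\Gamma|\le\min(2,w^2)$, and $\Gamma\to1$ as $w\to\infty$ with $a$ bounded. In particular, $|\Gamma|/w\le\sqrt2$.

\subsection*{A.3 Growth on the imaginary axis}

Set $\eta=iy$ with $y\to\infty$. Insert~\eqref{eq:Phi} into~\eqref{eq:Rk} with $w=ye_T/\sqrt{v_T}$. Choose a small ball $\mathcal B$ around $\zeta^*$ on which (F3) holds and $I^*-I\ge c_0|\zeta-\zeta^*|^2$ for some $c_0>0$.

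Two contributions are $O(\exp\{y^2(I^*-\gamma)/2\})$ for some $\gamma>0$. The first is that of $\Phi(a_k)$, because $I_0\le I^*-e_T^2/v_T^*$. The second is that of $\zeta\notin\mathcal B$, by (F1) and the bound on $|\Gamma|/w$.

With $m_k=S-a_ke_T/\sqrt{v_T}$, the remaining part of $R_k(iy)$ is
\[
\frac{i}{ye_T}\int\!\!\int_{\mathcal B}p\,\sqrt{v_T}\,\phi(a_k)\,\Gamma(a_k,w)\exp\big(iym_k+y^2I/2\big)\,d\zeta\,dM ,
\]
where the integrand is zero if $a_k$ is infinite. By (F2) and regularity, $a_k^*$ and $m_k^*$ are finite and free of $M$. For each $M$, the function $m_k$ has a gradient $g_k(M)$ at $\zeta^*$.

Substitute $\zeta=\zeta^*+u/y$ and take out the factor $\exp(iym_k^*+y^2I^*/2)$. The integrand is then dominated by $\exp(-c_0|u|^2/2)$ times an integrable function of $M$. Dominated convergence gives
\[
y^T\exp(-y^2I^*/2)\,R_k(iy)=iA_k\exp(iym_k^*)+o(1),
\]
where
\[
A_k=\frac{\sqrt{v_T^*}\,\phi(a_k^*)}{e_T}\int p(\zeta^*,M)\int_{\R^{T-1}}\exp\big(ig_k(M)'u-u'Qu/2\big)\,du\,dM .
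\]
The inner integral is the Fourier transform of a Gaussian function, so $A_k>0$.

Since $b_1(H^*)\ne b_2(H^*)$, we have $m_1^*\ne m_2^*$. Let $y\to\infty$ through values at which $\exp\{iy(m_1^*-m_2^*)\}=-1$. Along these values,
\[
|R(iy)|\sim(A_1+A_2)\,y^{-T}\exp(y^2I^*/2)\longrightarrow\infty .
\]
Thus the entire function $R$ is not constant, and so it is not constant on any real interval. \qed

\section{Proof of Theorem~\ref{thm:stein}}\label{app:stein}

\subsection*{B.1 The Stein identity}

Let $p_\mu$ be the density of $X$ and let $S_j=(x_j-\mu_j)/v_j$. Direct differentiation gives
\[
\frac{\partial p_\mu}{\partial\mu_j}=S_jp_\mu,\qquad
\frac{\partial^2p_\mu}{\partial\mu_j^2}=\Big(S_j^2-\frac1{v_j}\Big)p_\mu ,
\]
and hence
\begin{equation}\label{eq:dp}
\partial_jp_\mu=-\frac{\partial p_\mu}{\partial\mu_j}+\frac12\sum_{l>j}(\partial_jv_l)\frac{\partial^2p_\mu}{\partial\mu_l^2}.
\end{equation}
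We claim that, for all $\mu$ and all smooth $f$ with compact support,
\begin{equation}\label{eq:claim}
\frac{\partial}{\partial\mu_j}E_\mu f=E_\mu[S_jf]=E_\mu[D_jf].
\end{equation}
Suppose the claim holds for all $l>j$, which is vacuous for $j=d$. Applying it twice gives $\partial^2E_\mu g/\partial\mu_l^2=E_\mu[D_l^2g]$ for smooth $g$ with compact support. Multiply~\eqref{eq:dp} by $f$ and integrate by parts:
\[
E_\mu[S_jf]=E_\mu[\partial_jf]+\frac12\sum_{l>j}E_\mu\big[D_l^2\{(\partial_jv_l)f\}\big].
\]
The operator $D_l$ differentiates only in $x_l,\ldots,x_d$, while $\partial_jv_l$ depends only on $x_1,\ldots,x_{l-1}$. The two commute, which proves~\eqref{eq:claim}.

For the same reason, $v_j$ commutes with $D_j$. Applying~\eqref{eq:claim} to $v_jf$ gives $E_\mu[(X_j-\mu_j)f]=E_\mu[v_jD_jf]$. Multiplying by $c_j$ and summing proves part (i).

\subsection*{B.2 Bounds on the operator}

Let $\Lambda$ be a gauge. Put $L=C_0\Lambda^p\sqrt V$, where $p\ge0$ and $C_0\ge1$ are chosen below. We write $A\lesssim B$ if $|A|\le C\Lambda^mB$ for constants $C$ and $m$ with the following properties. Neither depends on $x$, on $C_0$, or on the variables $b$ and $k$ below. The exponent $m$ also does not depend on $p$. All sequences $J$ satisfy $1\le|J|\le N$.

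Let $\widetilde D_j=\sqrt{v_j}D_j$. Since $v_l$ commutes with $D_l$, definition~\eqref{eq:D} becomes
\[
\widetilde D_j=\nabla_j+\frac12\sum_{l>j}(\nabla_j\log v_l)\widetilde D_l^2,\qquad
\cA=\sum_jc_j\sqrt{v_j}\,\widetilde D_j .
\]
By induction and the Leibniz rule, $\widetilde D_j$ is a combination of the $\nabla_J$ with no term of order zero. Its coefficients are polynomials in the $\nabla_J\log v_l$. Since $|c_j|\sqrt{v_j}\le\sqrt V$,
\begin{equation}\label{eq:coef}
\cA=\sum_Ja_J\nabla_J,\qquad a_J\lesssim\sqrt V .
\end{equation}

The function $(u_l)\mapsto\log\sum_l\exp(u_l)$ has bounded derivatives of each positive order. Hence $\nabla_J\log V\lesssim1$. Also, $\nabla_j\hat\theta=c_j\sqrt{v_j}$. Together with~\eqref{eq:gauge}, this gives
\begin{equation}\label{eq:basic}
\nabla_J\log L\lesssim1,\qquad \nabla_J\hat\theta\lesssim\sqrt V\le L .
\end{equation}

We also need cutoff functions. Let $Z_l=(x_l-\mu_l)/\sqrt{v_l}$ and $\chi_k=\chi(|Z|^2/k)$ for $k\ge1$. Here $\chi$ is smooth, equals one on $[0,1]$, and vanishes on $[2,\infty)$. The triangular map $x\mapsto Z$ is a homeomorphism of $\R^d$, so $\chi_k$ has compact support. From
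\[
\nabla_jZ_l=\mathbf 1\{j=l\}-\tfrac12Z_l\nabla_j\log v_l
\]
we get $\nabla_J|Z|^2\lesssim1+|Z|^2$. Therefore $\nabla_J\chi_k\lesssim1$, with constants free of $\mu$.

\subsection*{B.3 Construction of the endpoints}

For $\beta\in\{\alpha/2,1-\alpha/2\}$, define a distribution function $K_\beta$ by
\begin{equation}\label{eq:K}
\frac{K_\beta(y)}{1-K_\beta(y)}=\frac{\beta}{1-\beta}\exp(2\operatorname{arsinh}y).
\end{equation}
Then $K_\beta(0)=\beta$. The derivatives of the logistic distribution function decay exponentially, and the $i$th derivative of $\operatorname{arsinh}$ is $O((1+|y|)^{-i})$. It follows that
\[
K_\beta'(y)\asymp(1+|y|)^{-3},\qquad K_\beta^{(i)}(y)=O\big((1+|y|)^{-2-i}\big)\quad(i\ge1).
\]
The function $G(y)=(K_\beta(y)-\beta)/y=\int_0^1K_\beta'(ry)\,dr$ is smooth and positive, and $G^{(i)}(y)=O((1+|y|)^{-1-i})$ for $i\ge0$. For $b\in\R$, define
\begin{equation}\label{eq:Psi1}
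y=\frac{\hat\theta-b}{L},\qquad f=\frac{G(y)}L,\qquad
\Psi_\beta(x,b)=K_\beta(y)-\cA f=\beta+(\hat\theta-b)f-\cA f .
\end{equation}

Write $f=F(\hat\theta-b,\log L)$, where $F(u,\ell)=e^{-\ell}G(ue^{-\ell})$. Then $\partial_\ell F=-K_\beta'(y)/L$. Whenever $i+j\ge1$, we therefore have
\[
|\partial_u^i\partial_\ell^jF|\le\frac{C}{L^{i+1}(1+|y|)^2},\qquad
|\partial_u^{i+1}\partial_\ell^jF|\le\frac{C}{L^{i+2}(1+|y|)^3}.
\]
By the chain rule, $\nabla_Jf$ is a sum of terms $\partial_u^i\partial_\ell^jF$ with $i+j\ge1$. Each is multiplied by $i$ derivatives of $\hat\theta$ and $j$ derivatives of $\log L$. Using~\eqref{eq:coef}, \eqref{eq:basic} and $f\le C/L$, we obtain
\begin{equation}\label{eq:three}
\cA f\lesssim\frac{\sqrt V}{L}(1+|y|)^{-2},\qquad
\partial_b\cA f\lesssim\frac{\sqrt V}{L}\,\frac{K_\beta'(y)}L,\qquad
\cA(\chi_kf)\lesssim\frac{\sqrt V}L .
\end{equation}

Recall that $\sqrt V/L=1/(C_0\Lambda^p)$. First choose $p$ at least as large as the exponents in~\eqref{eq:three}. Then choose $C_0$ so that, for both values of $\beta$,
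\[
|\partial_b\cA f|\le(1-\alpha)K_\beta'(y)/L .
\]
Now $\Psi_\beta(x,\cdot)$ has limits $1$ at $-\infty$ and $0$ at $+\infty$, and
\begin{equation}\label{eq:dens}
\alpha\,\frac{K_\beta'(y)}L\le-\partial_b\Psi_\beta\le(2-\alpha)\frac{K_\beta'(y)}L .
\end{equation}
Draw one independent uniform $U$ and define $B_\beta$ by $\Psi_\beta(X,B_\beta)=U$. Set $B_-=B_{\alpha/2}$ and $B_+=B_{1-\alpha/2}$. Then $P(B_\beta>b\mid X)=\Psi_\beta(X,b)$.

Integrating~\eqref{eq:dens} over each tail shows that the odds of $\Psi_\beta$ are within a factor $(2-\alpha)/\alpha$ of those in~\eqref{eq:K}. The odds of $\Psi_{\alpha/2}$ are thus at most $\exp(2\operatorname{arsinh}y)$, and those of $\Psi_{1-\alpha/2}$ are at least this large. Hence $B_-\le B_+$. Since $\int|y|K_\beta'(y)\,dy<\infty$, inequality~\eqref{eq:dens} also gives~\eqref{eq:len1}.

\subsection*{B.4 Exact coverage}

The function $f$ is bounded because $V\ge c_1^2v_1>0$. So is $(\hat\theta-\theta)f=K_\beta(y)-\beta+(b-\theta)f$. By~\eqref{eq:three} and the choice of $p$, the functions $\cA(\chi_kf)$ are uniformly bounded. They converge pointwise to $\cA f$.

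Apply~\eqref{eq:stein} to $\chi_kf$ and let $k\to\infty$. By bounded convergence, the identity holds for $f$. Thus
\[
P_\mu(B_\beta>b)=E_\mu\Psi_\beta(X,b)=\beta+(\theta-b)E_\mu f .
\]
At $b=\theta$ this equals $\beta$. The endpoints are ordered and have continuous laws, so the interval is exact and equal-tailed.

\subsection*{B.5 Existence of a gauge}

Let $\Lambda_0=1+\sum_{J,l}|\nabla_J\log v_l|$. Let $(\psi_i)_{i\ge1}$ be a smooth, locally finite partition of unity with compact supports. Choose $\epsilon_i>0$ so that $\epsilon_i\Lambda_0\le1$ on the support of $\psi_i$ and $\epsilon_i|\nabla_J\psi_i|\le2^{-i}$ for all $J$.

Then $w=\sum_i\epsilon_i\psi_i$ is smooth, with $0<w\le1/\Lambda_0$ and $|\nabla_Jw|\le1$. The function $\Lambda=1/w$ satisfies $\Lambda\ge\Lambda_0$ and $|\nabla_J\log\Lambda|\le C\Lambda^N$. It is therefore a gauge, which completes part (ii).

\subsection*{B.6 A gauge for Thompson sampling}

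Here $d=T$. Let $\Lambda=1+\sum_{t<T}\zeta_t^2$. Since $\Phi(-|\zeta|)\le e^{-\zeta^2/2}$, we have $V\ge c_0e^{\zeta_t^2/2}$ for all $t<T$ and some $c_0>0$. Hence $\Lambda\le C\log(3+V)$. It remains to show that $\Lambda$ is a gauge.

Let $\cS$ be the set of smooth functions $g$ such that $g$ and each $\nabla_Jg$, for $J$ of any length, are bounded by a constant times a power of $\Lambda$. This set is closed under sums, products and each $\nabla_j$. Induction on $|J|$ gives the following rule.
\begin{itemize}
\item[(R)] If $|g|\le C\Lambda^m$ and $\nabla_jg\in\cS+g\cS$ for all $j$, then $g\in\cS$.
\end{itemize}

We show by induction that $\zeta_t\in\cS$ for $t<T$. This is clear for $\zeta_1=x_1/\sqrt{v_1}$. Suppose that $\zeta_1,\ldots,\zeta_{t-1}\in\cS$, where $2\le t\le T$.

The ratio $r=\phi/\Phi$ satisfies $r(\zeta)\le C(1+|\zeta|)$ and $r'=-r(\zeta+r)$. Thus all derivatives of $\log\Phi$ grow at most polynomially. By~\eqref{eq:vt} and the bounded derivatives of $\log\sum\exp$, we get $\nabla_j\log v_s\in\cS$ for $s\le t$. Likewise, $\nabla_j\log\mathcal I_s\in\cS$ for $s\le t$, where $\mathcal I_s=\sum_{i\le s}1/v_i$.

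Now let $t<T$. Put $\lambda_t=(\mathcal I_{t-1}/\mathcal I_t)^{1/2}$ and $\gamma_t=(v_t\mathcal I_t)^{-1/2}$. Both lie in $(0,1)$, so both belong to $\cS$ by (R). By~\eqref{eq:fe},
\[
g:=\zeta_t-\lambda_t\zeta_{t-1}=\gamma_tx_t/\sqrt{v_t}.
\]
This function satisfies
\[
|g|\le2\sqrt\Lambda,\qquad \nabla_jg=\mathbf 1\{j=t\}\gamma_t+g\,\nabla_j\log(\gamma_t/\sqrt{v_t}).
\]
By (R), $g\in\cS$, and hence $\zeta_t\in\cS$.

We conclude that $\Lambda\in\cS$ and that $\nabla_j\log v_s\in\cS$ for all $s\le T$. As $\Lambda\ge1$, condition~\eqref{eq:gauge} follows. This proves part (iii). \qed

\section{Proofs of Theorem~\ref{thm:clip} and Corollary~\ref{cor:feasible}}\label{app:clip}

\subsection*{C.1 Setup}

Rescale $c$ so that $\sum_jc_j^2=1$. Then $v_-\le V\le v_+$. The construction uses constants $\tau\ge2v_+$, $h>0$, $\delta\in(0,1)$ and $r>0$, which are chosen in this order.

\emph{Splitting.} For data $x$ and independent standard normal variables $\xi_1,\ldots,\xi_d$, let
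\[
Y_j=x_j+\sqrt{\tau-v_j}\,\xi_j,\qquad
W_j=x_j-\frac{v_j\,\xi_j}{\sqrt{\tau-v_j}},\qquad
\tilde v_j=\frac{v_j\tau}{\tau-v_j}.
\]
Put $\tilde\theta=c'W$ and $\tilde V=\sum_jc_j^2\tilde v_j$. Given $x$, the difference $\tilde\theta-\hat\theta$ is centered normal with variance $\tilde V-V\le\gamma:=2v_+^2/\tau\le v_+$. The variance forecast is $s^2=s^2(Y)$, where
\[
s^2(y)=\sup\{\tilde V(x'):\|x'-y\|_\infty<r\}\in[v_-,2v_+].
\]
This function is lower semicontinuous and hence measurable.

\emph{Band-limited kernel.} Let $\Xi$ be a symmetric random variable whose characteristic function $\omega$ is smooth and has compact support. For instance, $\omega$ can be the normalized self-convolution of an even bump function. For every real $a$, define
\[
g_a(u)=\frac1{2\pi}\int e^{-i\lambda u}\,\omega(h\lambda)\,e^{-a\lambda^2/2}\,d\lambda,\qquad
Q_a(u)=\int_u^\infty g_a .
\]
Each $g_a$ is real and even and integrates to one. Convolving it with $\cN(0,a')$ gives $g_{a+a'}$. For $a\ge0$, it is the density of $h\Xi$ plus an independent $\cN(0,a)$ variable. For $a<0$, it may take negative values. Three integrations by parts give
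\begin{equation}\label{eq:gbound}
|g_a(u)|\le C_h(1+|u|)^{-3}\qquad\text{for }|a|\le2v_+ .
\end{equation}
Below, $C_h$ denotes constants that depend only on $(h,\alpha,v_-,v_+)$.

For $\beta\in\{\alpha/2,1-\alpha/2\}$, define $q_\beta(s)$ by $Q_{s^2}(q_\beta(s))=\beta$. This quantile is continuous in $s$, and $q_{1-\alpha/2}=-q_{\alpha/2}<0$. As $h\to0$, we have $q_{\alpha/2}(s)\to zs$ uniformly over $s^2\in[v_-,2v_+]$.

\emph{Positive kernel.} For $0\le a\le v_+$, let $g_a^\circ$ be the convolution of the density $(1+|u|)^{-3}$ with $\cN(0,a)$. Let $Q_a^\circ$ be its survival function, and define $q_\beta^\circ$ by $Q_{v_+}^\circ(q_\beta^\circ)=\beta$. The inequality
\begin{equation}\label{eq:peetre}
1+|u+u'|\le(1+|u|)(1+|u'|)
\end{equation}
shows that $g_a^\circ(u)\asymp(1+|u|)^{-3}$, uniformly in $a$.

\emph{Survival function.} With $E_\xi$ the expectation over $\xi$ alone, define
\begin{equation}\label{eq:Psi2}
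\Psi_\beta(x,b)=(1-\delta)\,E_\xi\Big[Q_{s^2-\tilde V}\big(b-\tilde\theta+q_\beta(s)\big)\Big]
+\delta\,Q^\circ_{v_+-V}\big(b-\hat\theta+q_\beta^\circ\big).
\end{equation}

\subsection*{C.2 The mean of $\Psi_\beta$}

Fix $\mu$, set $b=\theta$, and hold the function $s(\cdot)$ fixed. Regard the right side of~\eqref{eq:Psi2} as a function $\Upsilon(x,v)$ of free arguments $x\in\R^d$ and $v\in[0,v_+]^d$.

Suppose that $x_j\sim\cN(\mu_j,v_j)$ while all other arguments are fixed. Then $Y_j$ and $W_j$ are jointly normal and uncorrelated, with $Y_j\sim\cN(\mu_j,\tau)$ and $W_j\sim\cN(\mu_j,\tilde v_j)$. Integrating out $W_j$ replaces it by $\mu_j$ and adds $c_j^2\tilde v_j$ to the index of $Q$. In the second term, integrating out $x_j$ replaces it by $\mu_j$ and adds $c_j^2v_j$ to the index of $Q^\circ$. Therefore
\begin{equation}\label{eq:harmonic}
E\,\Upsilon(x,v)=\Upsilon(x,v)\big|_{x_j=\mu_j,\;v_j=0}.
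\end{equation}

In the adaptive experiment, condition on $X_1,\ldots,X_{d-1}$ and apply~\eqref{eq:harmonic} with $j=d$. The result no longer contains $v_d$. It thus depends on $X_{d-1}$ only through the argument $x_{d-1}$, and we can apply~\eqref{eq:harmonic} with $j=d-1$. Continuing in this way gives
\begin{equation}\label{eq:mean}
E_\mu\Psi_\beta(X,\theta)=\Upsilon(\mu,0)
=(1-\delta)E_\xi\big[Q_{s^2}(q_\beta(s))\big]+\delta\,Q_{v_+}^\circ(q_\beta^\circ)=\beta .
\end{equation}

\subsection*{C.3 Positivity and ordering}

Fix $x$, and let $\mathcal E=\{\|Y-x\|_\infty<r\}$ and $\rho=2r$. On $\mathcal E$, the ball of radius $r$ around $Y$ contains $x$ and lies in the ball of radius $\rho$ around $x$. Hence
\begin{equation}\label{eq:good}
V(x)\le\tilde V(x)\le s^2\le V_\rho(x)+\gamma\qquad\text{on }\mathcal E .
\end{equation}
Moreover, $P_\xi(\mathcal E^c)\le\eta^2:=2d\exp\{-r^2/(2\tau)\}$. If $r$ is a sufficiently large multiple of $\sqrt{\log2d}$, then $\eta$ is as small as we wish, uniformly in $d$ and $x$.

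Write $\varpi(b)=(1+|b-\hat\theta|)^{-3}$. The derivative $-\partial_b\Psi_\beta$ is the sum of three parts.
\begin{itemize}
\item[(i)] The first term of~\eqref{eq:Psi2}, restricted to $\mathcal E$, contributes a nonnegative function, by~\eqref{eq:good}.
\item[(ii)] The same term, restricted to $\mathcal E^c$, contributes at most
\[
C_hE_\xi\big[(1+|\tilde\theta-\hat\theta|)^3\mathbf 1_{\mathcal E^c}\big]\varpi(b)\le C_h\,\eta\,\varpi(b)
\]
in absolute value. This uses~\eqref{eq:gbound}, \eqref{eq:peetre} and the Cauchy--Schwarz inequality.
\item[(iii)] The second term contributes between $c_-\delta\varpi(b)$ and $c_+\delta\varpi(b)$, where $c_\pm>0$ depend only on $(\alpha,v_+)$.
\end{itemize}
For small $\eta$, part (iii) dominates part (ii). Then $-\partial_b\Psi_\beta$ is a positive probability density.

The difference $\Psi_{1-\alpha/2}-\Psi_{\alpha/2}$ equals
\[
(1-\delta)E_\xi\int_{|u|\le q_{\alpha/2}(s)}g_{s^2-\tilde V}(b-\tilde\theta+u)\,du
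+\delta\int_{|u|\le q^\circ_{\alpha/2}}g^\circ_{v_+-V}(b-\hat\theta+u)\,du .
\]
The same three bounds apply with different constants, so this difference is positive for small $\eta$. Define $B_\pm$ from a common uniform draw as in Section~B.3. Then $B_-\le B_+$. By~\eqref{eq:mean}, the interval is exact and equal-tailed.

\subsection*{C.4 Length}

All kernels are even and have integrable first moments. Therefore
\[
E[B_+-B_-\mid X]=2(1-\delta)E_\xi[q_{\alpha/2}(s)]+2\delta q^\circ_{\alpha/2}.
\]
Let $\epsilon_h=\sup_s|q_{\alpha/2}(s)-zs|$, which tends to zero with $h$. By~\eqref{eq:good}, the expected length is at most
\[
2z\sqrt{V_\rho}+2z\sqrt\gamma+2\epsilon_h+2\delta q^\circ_{\alpha/2}+C_h\eta^2 .
\]

Next consider $B_-$; the argument for $B_+$ is symmetric. Part (i) of its density is $1-\delta$ times the law, restricted to $\mathcal E$, of
\[
\tilde\theta-q_{\alpha/2}(s)+(s^2-\tilde V)^{1/2}\xi_0+h\Xi ,
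\]
where $\xi_0$ is another independent standard normal variable. On $\mathcal E$, both $s-\sqrt V$ and $(s^2-\tilde V)^{1/2}$ lie between $0$ and $\sqrt{V_\rho-V}+\sqrt\gamma$. Part (i) thus contributes at most
\[
\sqrt\gamma+\epsilon_h+(1+z)\big(\sqrt{V_\rho-V}+\sqrt\gamma\big)+hE|\Xi|
\]
to the left side of~\eqref{eq:close}. Parts (ii) and (iii) contribute at most $C_h\eta+C'\delta$, where $C'$ depends only on $(\alpha,v_+)$.

Choose $\tau$ large, then $h$ small, then $\delta$ small, and finally $\eta$ small. The error terms in each bound then sum to at most $\epsilon\sqrt{v_-}\le\epsilon\sqrt V$. This proves~\eqref{eq:len2} and~\eqref{eq:close}. \qed

\subsection*{C.5 Feasible interval}

By the Glivenko--Cantelli theorem, with probability tending to one the seeds give $N_{a,t}(x)\ge\kappa n/2$ for all $a$, $t$ and $x$. Condition on such seeds. The functions $v_{a,t}(x)=n\sigma_{a,t}^2/N_{a,t}(x)$ are then nonrandom, depend only on earlier batches, and satisfy Assumption~\ref{ass:clip}. With probability tending to one, the $\hat v_{a,t}$ satisfy the same bounds. Sections~C.3 and~C.4 hold for each fixed $x$, so the ordering and the length bounds apply to the feasible interval.

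For coverage, write $E_\xi$ in~\eqref{eq:Psi2} as an integral against the density of $Y$, using
\[
\tilde\theta=\sum_jc_j\Big\{x_j-\frac{v_j(Y_j-x_j)}{\tau-v_j}\Big\}.
\]
This density is Lipschitz in $(x,v)$ in the $L^1$ norm. The functions $Q_a(u)$ and $Q_a^\circ(u)$ are bounded and uniformly continuous in $(a,u)$ on the relevant ranges of $a$. The quantile $q_\beta$ is uniformly continuous. Hence $\Upsilon$ is bounded and uniformly continuous in $(x,v)$ and in the function $s$ under the supremum norm. The bound and the modulus do not depend on $\mu$, on the seeds or on the rule.

Replacing $\sigma_{a,t}^2$ by $\hat\sigma_{a,t}^2$ changes $v$ and $s$ by $o_p(1)$, uniformly in their arguments. It therefore changes $E\Psi_\beta(X,\theta)$ by $o(1)$.

Now use the true variances. Given the earlier batches, the two centered coordinates of batch $t$ are independent normalized sums of at least $\kappa n/2$ errors each. Their variances are $v_{1,t}$ and $v_{0,t}$. Lyapunov's central limit theorem holds uniformly under the moment bound. Hence~\eqref{eq:harmonic}, applied to this pair of coordinates, holds up to an error that is $o(1)$ uniformly over histories and means. Applying it for $t=T,\ldots,1$ gives $E\Psi_\beta(X,\theta)=\beta+o(1)$. \qed

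\end{document}
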